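# A duality theorem for multi-phase partitions and its obstruction by projective planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawasaki proved a duality theorem for three phases in a planar domain bounded by three convex sets. His separating triangles give divergence-free paired calibrations. We ask for which surface tensions such calibrations attain the least interfacial energy in every Lipschitz domain and for all boundary data. We answer this when there are two phases whose interface is wetted by all the others. In that case duality always holds if and only if the phases form a modular lattice, with its valuation metric, in which no interval is a projective plane. For arbitrary surface tensions we prove necessary conditions only.

## 1. Introduction

A multi-phase partition problem asks for a division of a domain into phases with least weighted interfacial area. Kawasaki [11] studied three phases in a planar region enclosed by three convex sets. He showed that the length of a non-degenerate minimal triple junction equals the maximum of the smallest height of a separating triangle.

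Such a triangle defines vector fields. If its smallest height is $h$ and its barycentric coordinates are $\lambda_i$, the rotated gradients of $h\lambda_i$ have length at most one and sum zero. They are therefore the differences of three constant fields forming a paired calibration in the sense of Lawlor and Morgan [13]. In this form the dual problem makes sense for any domain and any number of phases.

Let $L$ be a finite set of phases, and let the surface tension $\sigma$ be a metric on $L$. Let $\Omega\subset\mathbb R^n$ ($n\ge2$) be a bounded Lipschitz domain with outer normal $\nu$. Let $g:\Gamma\to L$ be Borel data on a Borel set $\Gamma\subset\partial\Omega$. The rest of the boundary is free.

$$(P)\qquad \begin{array}{ll}\text{Minimize}&\displaystyle E(\chi)=\int_{J_\chi}\sigma(\chi^+,\chi^-)\,d\mathcal H^{n-1}+\int_\Gamma\sigma(\chi,g)\,d\mathcal H^{n-1}\\[2mm] \text{subject to}&\chi\in BV(\Omega;L).\end{array}$$

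$$(D)\qquad \begin{array}{ll}\text{Maximize}&\displaystyle\int_\Gamma \xi_{g(x)}\cdot\nu\,d\mathcal H^{n-1}\\[2mm] \text{subject to}&\xi_i\in L^\infty(\Omega;\mathbb R^n),\quad \operatorname{div}\xi_i=0,\quad \xi_i\cdot\nu=0\text{ on }\partial\Omega\setminus\Gamma,\\ &|\xi_i-\xi_j|\le\sigma(i,j)\quad(i,j\in L).\end{array}$$

For two phases, $\inf(P)=\max(D)$ is the continuous max-flow min-cut theorem [16]. For more phases a gap may occur; see Brakke [4], and Chambolle, Cremers and Pock [5] for a related relaxation. Local calibrations of planar networks are constructed in [7][14].

The discrete counterpart of $(P)$ is the minimum 0-extension problem. Karzanov [9][10] obtained multiflow duality for the graph metrics called frames, and treated metrics that decompose into frames. Hirai [8] proved tractability for all orientable modular metrics, including all modular lattices. He uses linear programs over probability vectors, whose dual flows need not be conserved. Thus his theorem does not decide whether $(D)$ attains $\inf(P)$.

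Our aim is to decide this under the assumption that every phase wets the interface between two phases $0$ and $1$:

$$\sigma(0,j)+\sigma(j,1)=\sigma(0,1)\qquad(j\in L).\tag{1.1}$$

**Theorem 1.1.** *Assume (1.1). Then the following are equivalent.*

*(a) $\inf(P)=\max(D)$ for all $n\ge2$ and all $\Omega,\Gamma,g$.*

*(b) $\inf(P)=\max(D)$ for $n=2$ and all $\Omega,\Gamma,g$.*

*(c) $\sigma$ is the metric of a modular lattice in which no interval is a projective plane.*

*For a modular lattice having such an interval, a gap occurs already in a simply connected planar domain.*

The necessity of a modular lattice follows from a variant of Karzanov's hardness constructions [10]. The main contributions are the obstruction by projective planes and the proof that there is no further obstruction. To our knowledge, both are new even for finite networks.

Section 2 reduces the question to networks. Section 3 gives the necessary conditions. Section 4 constructs a rounding of signed phase densities and proves the duality theorem.

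We use the following notation. Put $I(a,b)=\{x:\sigma(a,x)+\sigma(x,b)=\sigma(a,b)\}$. A *valuation* of a lattice is a strictly increasing function $v$ with $v(0)=0$ and $v(x)+v(y)=v(x\wedge y)+v(x\vee y)$. The *metric of a modular lattice* is $\sigma(x,y)=v(x\vee y)-v(x\wedge y)$ for some valuation. It is the path metric of the weighted covering graph, and $I(p,q)=[p,q]$ for $p\le q$. We write $x\lessdot y$ when $y$ covers $x$. A *projective plane* means the lattice of subspaces of a projective plane having four points with no three collinear. Finally, $M_k$ is the lattice of length two with $k$ atoms, and $\mathbf 2$ is the two-element chain. We refer to [3] for lattices and to [1] for $BV$ functions.

## 2. Reduction to networks

In this section $\sigma$ is arbitrary. Let $V$ and $\mathcal A$ consist of the vectors in $\mathbb R^L$ with sum $0$ and sum $1$, respectively. Elements of $\mathcal A$ may have negative entries. Denote the unit vectors by $\delta_i$, and give $V$ the norm

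$$\|u\|=\min\Big\{\sum h_{ij}\sigma(i,j):u=\sum h_{ij}(\delta_i-\delta_j),\ h_{ij}\ge0\Big\}.$$

Its dual norm is the Lipschitz constant, and $\|\delta_i-\delta_j\|=\sigma(i,j)$. On $V\otimes\mathbb R^n$ put

$$\Psi(A)=\min\Big\{\sum\|a_k\|\,|b_k|:A=\sum a_k\otimes b_k\Big\}.$$

The dual unit ball of $\Psi$ is given by $|\xi_i-\xi_j|\le\sigma(i,j)$. For $u\in BV(\Omega;\mathcal A)$ define

$$F(u)=\int_\Omega\Psi(Du)+\int_\Gamma\|u-\delta_g\|\,d\mathcal H^{n-1}.$$

Then $F(\delta_\chi)=E(\chi)$.

**Lemma 2.1.** *We have $\max(D)=\inf F\le\inf(P)$. The infimum of $F$ is unchanged if $u$ is restricted to functions with finitely many values.*

*Proof.* Fix $o\in L$. The infimum of $F$ over $W^{1,1}$ is the $L^1$ distance from $(0,\delta_g-\delta_o)$ to the subspace $\{(\nabla w,w|_\Gamma):w\in W^{1,1}(\Omega;V)\}$. The annihilators of this subspace of norm at most one are exactly the feasible solutions of $(D)$ with $\xi_o=0$, paired with their normal traces. Subtracting $\xi_o$ from all fields does not change the objective of $(D)$. By the Hahn–Banach theorem, this distance is $\max(D)$. Strict approximation with fixed trace and Reshetnyak's continuity theorem give the same infimum over $BV$.

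Next, approximate a Sobolev function by a continuous piecewise affine one. On each simplex write it as $c+\sum a_k(b_k\cdot x)$, where $\sum\|a_k\||b_k|=\Psi(\nabla u)$. Replace $b_k\cdot x$ by $\varepsilon\lfloor b_k\cdot x/\varepsilon+t\rfloor$. By the coarea formula, the average over $t\in(0,1)$ of the cost of the jumps inside the simplices is at most $\int_\Omega\Psi(\nabla u)$. The function changes uniformly by $O(\varepsilon)$, so the faces and $\Gamma$ add only $O(\varepsilon)$. □

**Definition 2.1.** A *network* is a finite graph with capacities $c_{ww'}>0$, in which some vertices, called *terminals*, have prescribed phases. Put

$$m=\min_{x_w\in L}\sum c_{ww'}\,\sigma(x_w,x_{w'}),\qquad m^*=\min_{u_w\in\mathcal A}\sum c_{ww'}\|u_w-u_{w'}\|,$$

where $x_w=j$ and $u_w=\delta_j$ at a terminal of phase $j$. Clearly $m^*\le m$.

**Proposition 2.1.** *(i) If $m=m^*$ for all networks, then $\inf(P)=\max(D)$ for all $n,\Omega,\Gamma,g$.*

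*(ii) If $m^*<m$ for a connected planar network, then $\max(D)<\inf(P)$ for some planar $\Omega,\Gamma,g$. If the network is a tree, $\Omega$ can be taken simply connected.*

*Proof.* (i) Let $u$ have finitely many values. Take a vertex for each value and a terminal for each phase. Use the areas of the interfaces, and of the corresponding parts of $\Gamma$, as capacities. Every labeling of this network gives a partition of the same cost. Hence $F(u)\ge m^*=m\ge\inf(P)$, and Lemma 2.1 applies.

(ii) Draw the network with straight edges, and put small disjoint discs of a fixed radius around the vertices. Join the discs by corridors of width $\varepsilon c_{ww'}$ along the edges. Let $\Omega$ be the union, and prescribe the terminal phases on the exposed boundaries of the terminal discs. A function that jumps only across the middles of the corridors gives $\max(D)\le\varepsilon m^*$.

Suppose $E(\chi)\le\varepsilon m$. By the relative isoperimetric inequality, a single phase $x_w$ fills the disc at $w$ up to area $O(\varepsilon^2)$. By the trace inequality, $x_w$ is the prescribed phase at each terminal when $\varepsilon$ is small.

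Prolong each corridor halfway to the centers of its two discs. The resulting strips are disjoint for small $\varepsilon$. In the strip of $ww'$, all longitudinal segments except a set of measure $O(\varepsilon^2)$ meet both phases $x_w$ and $x_{w'}$ in positive length. Slicing and the triangle inequality give $E(\chi)\ge\varepsilon m-O(\varepsilon^2)$. This exceeds $\varepsilon m^*$ for small $\varepsilon$. □

## 3. Necessary conditions

We first derive the lattice structure, and then exclude projective planes.

Call an ordered pair $(a,b)$ of distinct phases *isolated* if $\{a,b\}$ is the set of minimizers of a nonnegative combination of the functions $\sigma(\cdot,j)$. Write $(a,b)\sim(a',b')$ if

$$\sigma(a,a')+\sigma(b,b')<\sigma(a,b')+\sigma(b,a').$$

**Lemma 3.1.** *If a $\sim$-sequence of isolated pairs leads from $(a,b)$ to $(b,a)$, then some connected planar network has $m^*<m$.*

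*Proof.* Write the sequence as $(a_i,b_i)$, $1\le i\le k+1$. By repeating a pair we may assume $k\ge3$. Take a $k$-cycle with unit capacities. Encode $x_i\in\{a_i,b_i\}$ by $\epsilon_i=\pm1$, so that $x_{k+1}=x_1$ means $\epsilon_{k+1}=-\epsilon_1$. The cost of the cycle has the form

$$\text{const}+\sum\alpha_i\epsilon_i-\sum J_i\epsilon_i\epsilon_{i+1},\qquad J_i>0.$$

Attach a terminal leaf $a_i$ or $b_i$ to cancel $\alpha_i$. Since the pairs are isolated, further leaves of large capacity confine each $x_i$ to its pair without favoring either member. The cost becomes $K-\sum J_i\epsilon_i\epsilon_{i+1}$ for a constant $K$. The signs cannot all agree, so $m>K-\sum J_i$.

Now take $u_i=(\delta_{a_i}+\delta_{b_i})/2$. By convexity, each edge costs at most its average over the two choices of agreeing signs. Hence $m^*\le K-\sum J_i$. □

The metric $\sigma$ is *modular* if every triple $a,b,c$ has a *median*, that is, a point of $I(a,b)\cap I(b,c)\cap I(c,a)$. Let $H$ be the graph joining distinct $a,b$ when $I(a,b)=\{a,b\}$. An orientation of $H$ is *admissible* if $x_1\to x_2$ implies $x_4\to x_3$ in every 4-cycle $x_1x_2x_3x_4$. We use two known facts about modular $\sigma$; see [6, Theorem 6 and Lemma 7].

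* Opposite edges of a 4-cycle have equal $\sigma$-length, and a path is $\sigma$-shortest exactly when it has the fewest edges (Bandelt [2]). In particular, the unweighted graph $H$ has medians and is bipartite.
* An admissible orientation defines a partial order, in which each interval $[p,q]$ is a modular lattice with valuation $\sigma(p,\cdot)$ (Hirai [8]).

**Proposition 3.1.** *Suppose $m=m^*$ for all connected planar networks. Then $\sigma$ is modular and $H$ has an admissible orientation. If (1.1) also holds, $\sigma$ is the metric of a modular lattice.*

*Proof.* Suppose that some triple has no median, and choose such a triple $a,b,c$ of least perimeter. Its triangle inequalities are strict.

Let $z\in I(a,b)$ with $b\notin I(z,c)$. Then $a,z,c$ has smaller perimeter, so it has a median $w$. If $w\ne a$, the triple $w,b,c$ also has smaller perimeter, and its median would be a median of $a,b,c$. Thus $a=w\in I(z,c)$. It follows that

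$$\sigma(z,c)=\min\{\sigma(z,a)+\sigma(a,c),\ \sigma(z,b)+\sigma(b,c)\}\qquad(z\in I(a,b)).$$

As a function of $\sigma(a,z)$, this lies strictly above its chord except at $a$ and $b$. Add a multiple of $\sigma(\cdot,a)$ or $\sigma(\cdot,b)$ to equalize the end values, and then a large multiple of their sum. This shows that $(a,b)$ is isolated, and the same holds for the other two pairs. But $(a,b)\sim(a,c)\sim(b,c)\sim(b,a)$, contrary to Lemma 3.1. Hence $\sigma$ is modular.

Edges of $H$ are isolated, and $(x_1,x_2)\sim(x_4,x_3)$ in every 4-cycle. By Lemma 3.1, passing repeatedly to opposite edges never reverses an edge. So an admissible orientation exists.

Assume (1.1). We claim that the orientation away from $0$ is admissible. Otherwise there is a 4-cycle $xyx'y'$ with graph distances $d,d+1,d,d+1$ from $0$. A median of $0,x,x'$ is a third common neighbor of $x,x'$. A median of $1,y,y'$ is a third common neighbor of $y,y'$.

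When two vertices have three common neighbors, an admissible orientation makes all two-edge paths between them directed paths with the same direction. Applied to $x,x'$, this says that $y$ is neither a source nor a sink of the cycle. Applied to $y,y'$, it says that $y$ is one of these. This contradiction proves the claim. For this orientation $L=[0,1]$, and the second quoted fact finishes the proof. □

The next obstruction lives on a tree.

**Theorem 3.1.** *Let $\sigma$ be arbitrary. Suppose that some $I(p,q)$ is a projective plane with bottom $p$, top $q$ and its lattice metric. Then some tree network has $m^*<m$.*

*Proof.* Call the plane $\Pi$, and write $0,1$ for $p,q$. A valuation of $\Pi$ is a multiple of the rank $r$, so we may assume that it equals $r$. Choose points $p_1,p_2,p_3,z$ with no three collinear. For $\{i,j,k\}=\{1,2,3\}$ put

$$A_k=p_i\vee p_j,\qquad B_k=p_k\vee z.$$

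Take a root $w$ with children $w_1,w_2,w_3$, and give $w_k$ two children $w_{ki}$, $i\neq k$. Attach terminal leaves as follows.

| vertex | terminals |
|---|---|
| $w$ | $0$ |
| $w_k$ | $1$ |
| $w_{ki}$ | $0,\ A_j,\ B_i$ |

All these edges have capacity one. Attach also a pair of leaves $0,1$ of capacity $W$ to each of the ten non-terminal vertices. For large $W$, optimal labelings take values in $\Pi$, where these extra leaves cost $30W$.

*The value of $m$.* Since $r(x\wedge\cdot)$ is supermodular, we have on $\Pi$

$$\sigma(x,a)+\sigma(x,b)\ge\sigma(x,a\wedge b)+\sigma(x,a\vee b),\qquad \sigma(x,0)+\sigma(x,1)=3.$$

As $A_j\wedge B_i=p_i$, the four unit edges at $w_{ki}$ cost at least $3+\sigma(x_{w_k},p_i)$. Hence the unit edges of the branch through $w_k$ cost at least $9+\sigma(x_w,A_k)$. Finally,

$$\sigma(x_w,0)+\sum_k\sigma(x_w,A_k)\ge3+\sigma(p_3,A_3)=6.$$

So $m\ge33+30W$. The constant labelings $0$ and $1$ both attain this value.

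*The dual.* Suppose $m^*=m$. Linear programming duality gives a function $g_t$ for each leaf, of phase $t$ and capacity $c_t$, with these properties:

* $g_t$ is $c_t$-Lipschitz and vanishes at $t$;
* the sum of the $g_t$ below any $w_k$ or $w_{ki}$ is 1-Lipschitz;
* the sum of all $g_t$ is the constant $m$.

Since $g_t\le c_t\sigma(\cdot,t)$ and both constant labelings are optimal, equality holds at $0$ and at $1$ for every leaf. From now on restrict all functions to $\Pi$. Then $g_t=c_tr$ if $t=0$, and $g_t=c_t(3-r)$ if $t=1$. In particular, each extra pair contributes a constant.

Write the functions of the leaves $A_j$ and $B_i$ at $w_{ki}$ as $2-r+2\lambda_{ki}$ and $2-r+2\mu_{ki}$. Then $\lambda_{ki}(A_j)=\mu_{ki}(B_i)=0$. Define $\alpha_{ki}$ and $\beta_k$ by

$$\lambda_{ki}+\mu_{ki}+\alpha_{ki}=r,\qquad \alpha_{ki}+\alpha_{kj}+\beta_k=r.\tag{3.1}$$

Apart from the extra pairs, the sums below $w_{ki}$ and $w_k$ are $4+r-2\alpha_{ki}$ and $11-r+2\beta_k$. The Lipschitz conditions show that all the functions $\lambda,\mu,\alpha,\beta$ are nondecreasing. Each has value $0$ at the bottom and $1$ at the top. The total sum gives

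$$\beta_1+\beta_2+\beta_3=r.\tag{3.2}$$

*The contradiction.* Since $p_i\le A_j\wedge B_i$, we have $\alpha_{ki}(p_i)=1$. Therefore $\beta_k(A_k)=0$. As $p_k\le A_i\wedge A_j$, equation (3.2) gives $\beta_k(p_k)=1$, whence $\alpha_{ki}(p_k)=0$. Also $\lambda_{ki}(p_k)=0$, so $\mu_{ki}(p_k)=1$.

Thus $\mu_{ki}(B_k)=1$, while $\mu_{ki}(z)=0$. On the cover $z\lessdot B_k$, the function $\mu_{ki}$ takes up the whole increase of $r$. By (3.1), neither $\alpha_{ki}$ nor $\alpha_{kj}$ increases there. Hence $\beta_k$ increases by one, and $\beta_k(z)=0$. This holds for every $k$, contradicting (3.2) at $z$. □

## 4. Duality theorem

In this section, until the proof of Theorem 1.1, $L$ is a finite modular lattice with valuation $v$ and no projective plane among its intervals. We use the last assumption through the following classical fact [3]. A modular lattice of length three is complemented if its top is a join of atoms, or if its bottom is a meet of coatoms. It is then a projective plane or $M_k\times\mathbf 2$ with $k\ge2$.

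A *square* is an interval of length two with at least two middle elements. It is *thin* if it has exactly two, and *thick* otherwise. Its covers are its *sides*. Two covers are *parallel* if one is reached from the other by repeatedly passing to the opposite side of a thin square.

The *gate* of $j$ in $[p,q]$ is $j'=(j\vee p)\wedge q$. Modularity gives

$$v(j\wedge x)-v(j\wedge p)=v(j'\wedge x)-v(p)\qquad(p\le x\le q).\tag{4.1}$$

Hence $\sigma(j,\cdot)-\sigma(j',\cdot)$ is constant on $[p,q]$. For distinct middle elements $b,c$ of a square $[p,q]$,

$$v(j\wedge b)+v(j\wedge c)\le v(j\wedge p)+v(j\wedge q),\quad\text{with equality if } j'\in\{p,b,c,q\}.\tag{4.2}$$

In particular, equality always holds in a thin square.

Fix a maximal chain $C_0=(c_0,\dots,c_d)$, and use the standard labeling of covers [15]. The set $\Lambda(x)=\{k:x\wedge c_k\not\le c_{k-1}\}$ grows with $x$, and its size is the rank of $x$. Label each cover by the element it adds to $\Lambda$. Each interval $[p,q]$ has exactly one maximal chain with increasing labels, formed by the elements $p\vee(q\wedge c_k)$.

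In a square, the middle element of this chain is called the *base*, and the two sides through it are the *base sides*. Through every other middle element the same two labels occur in decreasing order. Parallel covers have equal labels.

**Lemma 4.1.** *Let $\kappa$ be a base side of a thick square $S$, and let $\kappa'$ be a non-base side of a thick square $S'$. If $\kappa$ and $\kappa'$ are parallel, then every $j\in L$ has its gate in $S$ on $\kappa$, or its gate in $S'$ on $\kappa'$.*

*Proof.* Fix $j$. We first show:

(∗) If two distinct squares share a side $x\lessdot x'$, and the gates of $j$ in both lie off this side, then they lie in an interval $M_k\times\mathbf 2$.

If the squares are $[x,q]$ and $[x,q']$, the interval $[x,q\vee q']$ has length three and its top is a join of atoms. The case of a common top is dual. Otherwise the squares are $[p,x']$ and $[x,q]$. The gate $j'$ in $[p,q]$ then satisfies $j'\not\le x'$ and $j'\not\ge x$, so it is an atom or a coatom. If it is an atom, $q=x'\vee j'$ is a join of atoms. If it is a coatom, $p=x\wedge j'$ is a meet of coatoms. This proves (∗).

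For opposite sides of a thin square, write $\tau\to\tau_1$ if the gate of $j$ in that square lies on $\tau_1$. Each step brings the side strictly nearer to $j$, so every sequence of steps terminates.

Suppose $\tau\to\tau_1$ and $\tau\to\tau_2$ through different squares. By (∗) we can write $\tau=\{z\}\times\mathbf2$ and $\tau_i=\{z_i\}\times\mathbf2$ in an interval $M_k\times\mathbf2$. The first coordinate $z'$ of the gate of $j$ is nearer to both $z_1,z_2$ than to $z$. Hence it is adjacent to both, and $\tau_i\to\{z'\}\times\mathbf2$ for $i=1,2$. By Newman's lemma, each parallel class contains exactly one cover $\tau^*$ from which no step is possible.

Now let a thick square have a side $\tau$, with the gate of $j$ off $\tau$, and let $\tau\to\tau_1$. By (∗), the square is one copy of $M_k$ in an interval $M_k\times\mathbf2$. The other copy has the side $\tau_1$, with the gate off $\tau_1$. Labels are preserved, so $\tau_1$ is a base side exactly when $\tau$ is.

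If the lemma failed, we could move both $S$ and $S'$ in this way to the same cover $\tau^*$. It would be a base side of one square and a non-base side of the other. The two squares would thus be distinct. This contradicts (∗), because distinct thick squares of $M_k\times\mathbf2$ are disjoint. □

For $u\in\mathcal A$ put

$$f_u(x)=\sum_j u_j\,v(j\wedge x).$$

This function is supermodular when $u\ge0$, but need not be so otherwise. The next proposition repairs it while keeping its monotone dependence on $u$.

**Proposition 4.1.** *There are supermodular functions $y_u:L\to\mathbb R$, $u\in\mathcal A$, with the following properties.*

*(i) $y_{\delta_j}(x)=v(j\wedge x)$.*

*(ii) If $s\lessdot t$, $h>0$ and $u'=u+h(\delta_t-\delta_s)$, then $y_{u'}-y_u$ is nondecreasing, with value $0$ at $0$ and value $h\sigma(s,t)$ at $1$.*

*Proof. Step 1: construction.* We put $y_u=f_u$ on $C_0$. For each square $[p,q]$ with base $a$ and each other middle element $b$, we require

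$$y_u(b)=\min\Big\{y_u(p)+y_u(q)-y_u(a),\ \ \min_{c\ne a,b}\frac{y_u(p)+y_u(q)+f_u(b)-f_u(c)}2\Big\}.\tag{4.3}$$

Here $c$ runs over middle elements. In a thin square only the first term occurs.

To see that this is consistent, we first define values along each maximal chain $C$, by induction on the number of inversions of its labels. If $C\ne C_0$, the labels descend at some element $b$. Replacing $b$ by the base $a$ of its square gives a chain $C'$ with one inversion fewer. Keep the values on $C\cap C'$, and use (4.3) at $b$.

The result does not depend on the chosen descent. Replacements at two non-adjacent descents commute. For adjacent descents, $C$ contains a segment $p\lessdot b\lessdot b'\lessdot q$ with decreasing labels. In $[p,q]$, the element $b'$ is a join of atoms. The atom of the increasing chain is not below $b'$, since its label is not in $\Lambda(b')$. Hence $q$ is a join of atoms, and $[p,q]\cong M_k\times\mathbf2$.

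Either way of sorting this segment consists of two thin replacements involving the factor $\mathbf2$ and one replacement in a copy of $M_k$. Both end at the increasing chain. Consider the increments of $y_u$ along the chains. A thin replacement interchanges two increments. The replacement in $M_k$ transforms its two increments by a rule that depends only on differences of $f_u$ within that copy. By the equality in (4.2), these differences are the same in both copies. So the two ways agree.

The value at $x$ is also independent of the chain through $x$. Indeed, replacements at elements other than $x$ preserve this value, and they lead to the unique chain that is increasing on both $[0,x]$ and $[x,1]$. Thus $y_u$ is well defined and satisfies (4.3) in every square.

*Step 2: supermodularity and (i).* By (4.3), $y_u(b)+y_u(c)\le y_u(p)+y_u(q)$ for any two distinct middle elements of a square. For arbitrary $x,z$, take maximal chains from $x\wedge z$ to $x$ and to $z$. Their joins form a grid of squares. Summing over the grid proves supermodularity.

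Let $u=\delta_j$, and suppose inductively that $y_u=f_u$ at $p,a,q$. By (4.2), every term of (4.3) is at least $f_u(b)$. If the gate of $j$ is a middle element other than $b$, the term belonging to that element equals $f_u(b)$. Otherwise all terms do. This proves (i).

*Step 3: proof of (ii).* Put $\Delta=y_{u'}-y_u$ and

$$\psi(x)=f_{u'}(x)-f_u(x)=h\big(v((t\wedge x)\vee s)-v(s)\big).$$

The function $\psi$ is nondecreasing and takes just the two values $0$ and $h\sigma(s,t)$. On $C_0$ we have $\Delta=\psi$, which gives the end values in (ii).

In a square $[p,q]$, the gates of $s,t$ either coincide or form a side. By (4.1) there are three cases:

* if they coincide, $\psi$ is constant on the square;
* if they form a side $p\lessdot x$, then $x$ is the only middle element where $\psi>0$;
* if they form a side $x\lessdot q$, then $x$ is the only middle element where $\psi=0$.

Call a thick square *active* if these gates form a non-base side. Call a cover *marked* if $\psi$ jumps on it and it is parallel to a base side of an active square. Every active square has a marked base side. By (4.2), covers parallel to a marked cover are marked.

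We prove the following for every maximal chain $C$, by induction on inversions.

(A) $\Delta$ is nondecreasing on $C$.

(B) If $C$ contains a marked cover, then $\Delta=\psi$ on $C$.

Both hold for $C_0$. Otherwise let $C'$ arise from $C$ by replacing $b$ with the base $a$ of a square $S=[p,q]$. The number $\Delta(b)$ lies between the least and the greatest change of the terms in (4.3). These changes are

$$\Delta(p)+\Delta(q)-\Delta(a),\qquad \tfrac12\big(\Delta(p)+\Delta(q)+\psi(b)-\psi(c)\big).\tag{4.4}$$

The first lies in $[\Delta(p),\Delta(q)]$ by (A) for $C'$. So does the second if $\psi(b)=\psi(c)$. If $\psi(b)\ne\psi(c)$, the list above shows that $S$ is active. Then (B) for $C'$ gives $\Delta(q)-\Delta(p)=h\sigma(s,t)=|\psi(b)-\psi(c)|$, and the second change again lies in that interval. This proves (A).

For (B), let $\kappa$ be a marked cover of $C$. There are three cases.

If $\kappa$ is not a side of $S$, it belongs to $C'$. Then $\Delta=\psi$ on $C'$ and $\psi(p)=\psi(q)$, so (A) gives $\Delta(b)=\psi(b)$.

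If $\kappa$ is a side of $S$ and $S$ is thin, the opposite side is marked and belongs to $C'$. So $\Delta=\psi$ on $C'$, and (4.2) gives $\Delta(b)=\psi(b)$.

Finally, let $\kappa$ be a side of $S$, with $S$ thick. It is a non-base side, and it is parallel to a base side of an active square. One of $s,t$ has a non-base middle element as its gate in that active square. By Lemma 4.1, its gate in $S$ lies on $\kappa$.

Since $\psi$ jumps on $\kappa$, the gates of $s,t$ in $S$ form either $\kappa$ or a side disjoint from $\kappa$. Hence they form $\kappa$. Thus $S$ is active, and $\Delta=\psi$ on $C'$. Both gates lie in $\{p,b,q\}$, so (4.2) gives

$$\psi(p)+\psi(q)=\psi(b)+\psi(x)$$

for every middle element $x\ne b$. All changes in (4.4) therefore equal $\psi(b)$. This proves (B), and (A) for all chains is (ii). □

We now round by parametric maximization, as for principal partitions. The monotonicity argument is that of Topkis [17].

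**Theorem 4.1.** *Let $L$ be a finite modular lattice with no projective plane among its intervals. There are maps $X_\theta:\mathcal A\to L$, $0<\theta<1$, with $X_\theta(\delta_j)=j$ and*

$$\int_0^1\sigma\big(X_\theta(u),X_\theta(u')\big)\,d\theta\le\|u-u'\|\qquad(u,u'\in\mathcal A).\tag{4.5}$$

*Consequently $m=m^*$ for every network.*

*Proof.* The maximizers of the supermodular function $y_u-\theta v$ form a sublattice. Let $X_\theta(u)$ be its greatest element, and let $\Phi_u(\theta)$ be the maximum value. Then $\Phi_u$ is piecewise affine on $[0,1]$, with derivative $-v(X_\theta(u))$ almost everywhere. We have

$$v(j\wedge x)-\theta v(x)\le(1-\theta)v(j\wedge x)\le(1-\theta)v(j),$$

with equality throughout only for $x=j$. Hence $X_\theta(\delta_j)=j$.

First let $u'=u+h(\delta_t-\delta_s)$, where $s\lessdot t$ and $h>0$. Write $X=X_\theta(u)$, $X'=X_\theta(u')$ and $\varphi=y_u-\theta v$. Then

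$$\varphi(X\vee X')-\varphi(X')\ge\varphi(X)-\varphi(X\wedge X')\ge0.$$

Since $y_{u'}-y_u$ is nondecreasing, $X\vee X'$ also maximizes $y_{u'}-\theta v$. Thus $X\le X'$, and $\sigma(X,X')=v(X')-v(X)$. The left side of (4.5) is therefore

$$(\Phi_{u'}-\Phi_u)(0)-(\Phi_{u'}-\Phi_u)(1).$$

This is at most $h\sigma(s,t)$, because $0\le y_{u'}-y_u\le h\sigma(s,t)$.

In general, $u'-u$ is a finite sum of terms $\pm h(\delta_t-\delta_s)$ with $s\lessdot t$ and $\sum h\sigma(s,t)=\|u'-u\|$. The triangle inequality gives (4.5).

Finally, apply $X_\theta$ to a minimizer for $m^*$. The resulting labelings respect the terminals, and their average cost is at most $m^*$. So $m\le m^*$. □

*Proof of Theorem 1.1.* Theorem 4.1 and Proposition 2.1(i) show that (c) implies (a). Clearly (a) implies (b). If (b) holds, Proposition 2.1(ii) gives $m=m^*$ for all connected planar networks. Proposition 3.1 and Theorem 3.1 then give (c). The last assertion holds because the network in Theorem 3.1 is a tree. □

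## 5. Concluding remarks

Three phases with equal tensions have no median. By Propositions 2.1 and 3.1, they have a duality gap in some planar domain. So a restriction on the geometry, such as the one in [11], is needed for them. After two phases $0,1$ are added to form $M_3$, duality holds in every domain.

The smallest projective plane has 16 subspaces. Hence, under (1.1) and with at most 15 phases, duality always holds exactly for the metrics of modular lattices.

If the vectors in Definition 2.1 are required to be nonnegative, one obtains the basic linear programming relaxation. It is exact for every modular lattice [8][12]. The gap in Theorem 3.1 is therefore caused by signed densities, that is, by the requirement that all dual flows be conserved.

Theorem 4.1 goes beyond the decomposition into frames in [10]. For an example, take a basis $s_1,s_2,s_3,a_1,a_2$ of a vector space, and put $a_3=a_1+a_2$. Consider the whole space, the eight coordinate subspaces of $\langle s_1,s_2,s_3\rangle$, and the subspaces

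$$\langle s_j,s_k,a_i\rangle,\qquad\langle s_j,s_k,a_i+s_i\rangle,\qquad\langle s_1,s_2,s_3,a_i\rangle\qquad(\{i,j,k\}=\{1,2,3\}).$$

They form a modular lattice with level sizes $1,3,3,7,3,1$, so no interval is a projective plane. All its covers are connected through opposite sides of 4-cycles, so it does not decompose. It contains a cube, so it is not a frame.

We have not obtained a classification without (1.1). For arbitrary $\sigma$, Section 3 shows that duality for all data requires modularity, an admissible orientation, and the absence of projective planes. We do not know whether these conditions are sufficient in general.

## References

[1] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford, 2000.

[2] H.-J. Bandelt, Networks with Condorcet solutions, *European J. Oper. Res.* 20 (1985).

[3] G. Birkhoff, *Lattice Theory*, 3rd ed., Amer. Math. Soc., 1967.

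[4] K. Brakke, Soap films and covering spaces, *J. Geom. Anal.* 5 (1995).

[5] A. Chambolle, D. Cremers and T. Pock, A convex approach to minimal partitions, *SIAM J. Imaging Sci.* 5 (2012).

[6] M. Dvorak and V. Kolmogorov, Generalized minimum 0-extension problem and discrete convexity, arXiv:2109.10203.

[7] J. Fischer, S. Hensel, T. Laux and T. M. Simon, Local minimizers of the interface length functional based on a concept of local paired calibrations, arXiv:2212.11840.

[8] H. Hirai, Discrete convexity and polynomial solvability in minimum 0-extension problems, *Math. Program.* 155 (2016).

[9] A. V. Karzanov, Minimum 0-extensions of graph metrics, *European J. Combin.* 19 (1998).

[10] A. V. Karzanov, Hard cases of the multifacility location problem, *Discrete Appl. Math.* 143 (2004); One more well-solved case of the multifacility location problem, *Discrete Optim.* 1 (2004).

[11] H. Kawasaki, A duality theorem based on triangles separating three convex sets.

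[12] V. Kolmogorov, J. Thapper and S. Živný, The power of linear programming for general-valued CSPs, *SIAM J. Comput.* 44 (2015).

[13] G. Lawlor and F. Morgan, Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms, *Pacific J. Math.* 166 (1994), 55–83.

[14] A. Pluda and M. Pozzetta, Minimizing properties of networks via global and local calibrations, arXiv:2206.11034.

[15] R. P. Stanley, Supersolvable lattices, *Algebra Universalis* 2 (1972).

[16] G. Strang, Maximal flow through a domain, *Math. Programming* 26 (1983).

[17] D. M. Topkis, Minimizing a submodular function on a lattice, *Oper. Res.* 26 (1978).
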